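\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{hyperref}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\theoremstyle{plain}
\newtheorem*{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PS}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Structure of the Set of Value Operators of Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the operators on 1-Lipschitz payoffs which are value operators of zero-sum differential games on a compact set of positions. The game may have additional phase variables, and a fixed H\"older penalty may be added to the payoff. The condition is H\"older dependence on the position together with approximability by finite games of polynomial size. Every such operator is obtained exactly from one explicit game with simple motions. This covers deterministic games with Lipschitz dynamics and periodic viscous Hamilton--Jacobi equations with Lipschitz Hamiltonians. The optimal transport cost does not satisfy the condition.
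\end{abstract}

\section{Introduction}
A zero-sum differential game turns a terminal payoff into a value function. Yu.~Averboukh \cite{Av} found a necessary and sufficient condition for a locally Lipschitz function to arise in this way. He extends a Hamiltonian from the generalized gradients of the function, and then builds a dynamics in the manner of L.C.~Evans and P.E.~Souganidis \cite{ES}. The resulting game is fitted to one payoff.

In this paper the question is asked for all payoffs at once. Let an operator $T$ assign to 1-Lipschitz payoffs $\sigma$ functions $T\sigma$ on a compact set. Is there a differential game, possibly with additional phase variables, whose value for the payoff $\sigma\circ\pi+\Phi$ restricts to $T\sigma$? The dynamics, the linear map $\pi$ and the penalty $\Phi$ must not depend on $\sigma$.

We answer this question for continuous and for H\"older penalties. In both cases the freedom to choose the dynamics turns out to be unnecessary. If some game represents $T$, then so does the game with the Isaacs equation
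\begin{equation}\label{univ}
\frac{\partial\varphi}{\partial t}+\min_{1\le i\le N}\frac{\partial\varphi}{\partial y_i}+\max_{1\le j\le 4}\frac{\partial\varphi}{\partial z_j}=0 .
\end{equation}
So this translation-invariant first-order equation contains exactly the solution operators of state-dependent Isaacs equations and of periodic viscous equations, including the heat equation. We also relate the H\"older exponent of the penalty to the number of moves in the finite games which approximate $T$. This relation is sharp up to the endpoint.

The closest earlier results are of two kinds. V.N.~Kolokoltsov \cite{Kol}, A.M.~Rubinov and I.~Singer \cite{RS}, and M.~Akian, S.~Gaubert and A.~Hochart \cite{AGH} represent monotone operators commuting with constants by one-step games. There a move of one player is itself a payoff function, so the control space is infinite-dimensional when the states form a continuum. R.V.~Kohn and S.~Serfaty \cite{KSe} obtain second-order equations from deterministic discrete games, in a singular limit. Our representation uses a finite-dimensional game with bounded velocities and involves no limit.

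\section{Preliminaries}
By a differential game we mean a system
$$\dot x=f(t,x,u,v),\quad t\in[0,1],\quad x\in\R^{n_1},\quad u\in P,\quad v\in Q,$$
where $P$ and $Q$ are finite-dimensional compact sets. As in \cite{Av}, we assume:
\begin{itemize}
\item[F1.] $f$ is continuous;
\item[F2.] $f$ is locally Lipschitz in $x$, uniformly in the other variables;
\item[F3.] $|f(t,x,u,v)|\le C(1+|x|)$.
\end{itemize}
Player $U$ minimizes a continuous payoff $g(x(1))$ and player $V$ maximizes it. The Hamiltonian $H(t,x,p)$ is either $\max_v\min_u\langle p,f\rangle$ or $\min_u\max_v\langle p,f\rangle$; everything below holds for both choices. The value $\Val(t,x;g)$ is the minimax (viscosity) solution of $\varphi_t+H(t,x,\nabla\varphi)=0$, $\varphi(1,\cdot)=g$. It can be computed by letting one player use nonanticipative strategies against measurable controls of the other. If the two Hamiltonians coincide (the Isaacs condition), either player may be the one who uses strategies. We need the dynamic programming principle and two further standard facts; see \cite{KS,Sub,ES,BC}.
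\begin{itemize}
\item[V1.] $\Val(t,x;g)-\Val(t,x;g')$ does not exceed the supremum of $g-g'$ over the endpoints of trajectories issuing from $(t,x)$.
\item[V2.] If $f$ is bounded by $M$ and $M$-Lipschitz in $x$, and $g$ is $L$-Lipschitz, then the value is $C(M)L$-Lipschitz in $(t,x)$.
\end{itemize}

Let $\Delta_N=\{u\in\R^N:u_i\ge0,\ \sum u_i=1\}$. Denote by $\G_N$ the game
$$\dot y=u\in\Delta_N,\qquad \dot z=v\in\Delta_4 .$$
It satisfies the Isaacs condition, and its equation is (\ref{univ}).

A \emph{finite game} $\Gamma$ is a finite acyclic directed graph with a root. Each nonterminal vertex belongs to $U$ or to $V$ and has two successors, numbered $0$ and $1$. Each terminal vertex has a \emph{label} $(x,c)\in\R^n\times\R$. Given $\sigma:\R^n\to\R$, the value of a terminal vertex is $\sigma(x)+c$. The value of a vertex of $U$ (of $V$) is the minimum (the maximum) of the values of its successors. The value of the root is denoted by $\Gamma\sigma$. The \emph{size} of $\Gamma$ is the number of vertices, and its \emph{length} is the largest number of edges in a path.

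We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and maximum norms. A penalty is called $\alpha$-H\"older if it is so on bounded sets; $\alpha=1$ means Lipschitz. Constants $C$ never depend on the payoff $\sigma$, the position $\xi$ or the accuracy $\eps$.

\section{Main Result}\label{sect_main}
Let $\PS$ be any nonempty set of 1-Lipschitz functions on $\R^n$, let $D\subset\R^l$ be a nonempty compact set, and let $T:\PS\to C(D)$ be any map.

We say that a differential game \emph{represents $T$ with the penalty} $\Phi:\R^{n_1}\to\R$ if there are a Lipschitz map $\iota:D\to[0,1]\times\R^{n_1}$ and a linear map $\pi:\R^{n_1}\to\R^n$ such that
$$T\sigma(\xi)=\Val(\iota(\xi);\sigma\circ\pi+\Phi)\qquad\forall\sigma\in\PS\quad\forall\xi\in D .$$
When we say that $\G_N$ represents $T$, we require in addition that $\iota(\xi)$ be the position $t=0$, $y=(\xi,0,\dots,0)$, $z=0$.

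Consider the following conditions, in which $\gamma\in(0,1]$ and $d>0$.
\begin{description}
\item[\rm(T1)] There is $R$ such that $T\sigma(\xi)-T\sigma'(\xi)\le\max_{|x|\le R}(\sigma(x)-\sigma'(x))$ for all $\sigma,\sigma'\in\PS$ and $\xi\in D$.
\item[\rm(T2)$_\gamma$] $|T\sigma(\xi)-T\sigma(\xi')|\le C|\xi-\xi'|^\gamma$ for all $\sigma\in\PS$ and $\xi,\xi'\in D$.
\item[\rm(T3)$_d$] There are $R,C,a>0$ with the following property. For every $\xi\in D$ and $\eps\in(0,1]$ some finite game $\Gamma$ with labels in $[-R,R]^{n+1}$, of size at most $C\eps^{-a}$ and of length at most $C\eps^{-d}$, satisfies
$$|\Gamma\sigma-T\sigma(\xi)|\le\eps\qquad\forall\sigma\in\PS .$$
\end{description}

\begin{Th}
Put $N_0=l+20n+24$.
\begin{enumerate}
\item Some differential game represents $T$ with a continuous penalty if and only if {\rm(T1)} holds. In this case $\G_{N_0}$ represents $T$ with a continuous penalty.
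\item Some differential game represents $T$ with a H\"older penalty if and only if {\rm(T2)}$_\gamma$ and {\rm(T3)}$_d$ hold for some $\gamma$ and $d$. In this case $\G_{N_0}$ represents $T$ with a H\"older penalty, possibly of a smaller exponent.
\item Let $\alpha\in(0,1]$. If some $\G_N$ represents $T$ with an $\alpha$-H\"older penalty, then {\rm(T2)}$_\alpha$ and {\rm(T3)}$_{1/\alpha}$ hold. Conversely, if {\rm(T2)}$_\alpha$ holds and {\rm(T3)}$_d$ holds for some $d<1/\alpha$, then some $\G_N$ represents $T$ with an $\alpha$-H\"older penalty.
\end{enumerate}
\end{Th}

The first corollary says that every game is contained in a game with simple motions.

\begin{coll}\label{c_det}
Let a differential game in $\R^n$ and a compact set $D\subset[0,1]\times\R^n$ be given. Put $T\sigma=\Val(\cdot,\cdot;\sigma)|_D$ for all 1-Lipschitz $\sigma$. For every $\alpha\in(0,1/2)$ there is $N=N(n,\alpha)$ such that $\G_N$ represents $T$ with an $\alpha$-H\"older penalty. Also, $\G_{21n+25}$ represents $T$ with a H\"older penalty whose exponent depends only on $n$.
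\end{coll}

The second corollary concerns the Isaacs equations of games with additive noise,
\begin{equation}\label{visc}
\varphi_t+\Delta\varphi+H(t,x,\nabla\varphi)=0,\qquad\varphi(1,\cdot)=\sigma .
\end{equation}
Here $H$ is $\Z^n$-periodic in $x$, need not be convex or homogeneous in $p$, and satisfies
\begin{equation}\label{Hlip}
|H(t,x,p)-H(t',x',p')|\le C(1+|p|)(|t-t'|+|x-x'|)+C|p-p'| .
\end{equation}

\begin{coll}\label{c_visc}
For $\Z^n$-periodic 1-Lipschitz $\sigma$ put $T\sigma=\varphi(0,\cdot)|_{[0,1]^n}$, where $\varphi$ solves (\ref{visc}). For every $\alpha\in(0,1/2)$ some $\G_N$ represents $T$ with an $\alpha$-H\"older penalty. If in addition $H\in C^\infty$, then some $\G_N$ represents $T$ with a Lipschitz penalty.
\end{coll}

\begin{coll}\label{c_exp}
Let $T$ satisfy {\rm(T2)}$_1$ and {\rm(T3)}$_d$ for some $d$, and let $d_*$ be the infimum of such $d$. Then the supremum of the exponents $\alpha\le1$ for which some $\G_N$ represents $T$ with an $\alpha$-H\"older penalty equals $1/\max\{1,d_*\}$.
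\end{coll}

We do not decide whether $d=1/\alpha$ is sufficient in part 3, or whether the bound $1/2$ in Corollaries \ref{c_det} and \ref{c_visc} can be raised. Sections \ref{sect_fin} and \ref{sect_pen} contain the lemmas from which the theorem and the corollaries are deduced in Section \ref{sect_proof}.

\section{Examples}\label{sect_ex}
\textit{First (positive) example.}

Let $T$ be the operator of Corollary \ref{c_visc}. We show that (T2)$_1$ holds, that (T3)$_d$ holds for all $d>2$, and that it holds for all $d>0$ if $H\in C^\infty$.

By the comparison principle and (\ref{Hlip}), the solutions $\varphi^\sigma$ of (\ref{visc}) are $C$-Lipschitz in $x$, and $|\varphi^\sigma(1-\tau,\cdot)-\sigma|\le C\sqrt\tau$. This gives (T2)$_1$. Let $\beta>2$ be a non-integer, with $\beta<3$ unless $H\in C^\infty$. Apply the interior gradient and Schauder estimates \cite{LSU} to the uniformly Lipschitz (in $y$) functions $\tau^{-1/2}[\varphi^\sigma(1-\tau s,x+\sqrt\tau y)-\sigma(x)]$ at $s=1$. We find that on any ball of radius $r$ the function $\varphi^\sigma(1-\tau,\cdot)$ differs from a polynomial of degree less than $\beta$ by at most $C\tau^{(1-\beta)/2}r^\beta$.

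Fix $d'>2/(\beta-2)$, a point $\xi$ and a small $\eps$. Put
$$\ell=\log(1/\eps),\quad J=\lceil\eps^{-d'}\rceil,\quad\delta=(\ell^3/J)^{\beta/2},\quad\tau_j=\eps^{2(1-j/J)},\quad\varphi^\sigma_j=\varphi^\sigma(1-\tau_j,\cdot).$$
Then $h_j=\tau_j-\tau_{j-1}\le C\tau_{j-1}\ell/J$. Let $B=B_{j,x}$ be the closed ball with center $x$ and radius $\ell\sqrt{h_j}$. The difference of two solutions satisfies a heat equation with bounded drift. Hence $(\varphi^\sigma_j-\varphi_j^{\sigma'})(x)$ is the mean of $\varphi^\sigma_{j-1}-\varphi_{j-1}^{\sigma'}$ with respect to a probability measure whose mass outside $B$ is at most $Ce^{-c\ell^2}$. The integrand has bounded oscillation. So for small $\eps$
\begin{equation}\label{local}
\min_B(\varphi^\sigma_{j-1}-\varphi^{\sigma'}_{j-1})-\delta\le(\varphi^\sigma_j-\varphi^{\sigma'}_j)(x)\le\max_B(\varphi^\sigma_{j-1}-\varphi^{\sigma'}_{j-1})+\delta .
\end{equation}
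On $B$ the functions $\varphi^\sigma_{j-1}-\varphi^\sigma_{j-1}(x)$ are uniformly bounded and lie within $C\delta$ of a linear space of fixed dimension. Therefore there is a set $\PS_{j,x}\subset\PS$ with at most $\delta^{-C}$ elements such that, for every $\sigma\in\PS$, the oscillation of $\varphi^\sigma_{j-1}-\varphi^{\sigma'}_{j-1}$ on $B$ is at most $C\delta$ for some $\sigma'\in\PS_{j,x}$. On the lattice $Y=\xi+\delta\Z^n$ define $F_0=\sigma$ and
$$F_j(x)=\min_{\sigma'\in\PS_{j,x}}\ \max_{y\in B_{j,x}\cap Y}\bigl[F_{j-1}(y)+\varphi_j^{\sigma'}(x)-\varphi^{\sigma'}_{j-1}(y)\bigr].$$
If $F_{j-1}$ is replaced by $\varphi^\sigma_{j-1}$, then by (\ref{local}) the right-hand side becomes $\varphi^\sigma_j(x)+O(\delta)$. Thus $|F_J(\xi)-T\sigma(\xi)|\le C\eps+CJ\delta\le C\eps$. The computation of $F_J(\xi)$ involves at most $\eps^{-C}$ lattice points, the added terms are bounded, and the arguments of $\sigma$ can be reduced modulo $\Z^n$. Lemma \ref{l_rec} below converts this recursion into a finite game of polynomial size and of length $O(J\ell)$. This proves (T3)$_d$ for every $d>d'$, and the claims follow by varying $\beta$ and $d'$.

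\medskip
\textit{Second (negative) example.}

Let $D$ be a point and let $\PS$ consist of all 1-Lipschitz functions on $\R^2$. Consider the optimal transport cost
$$T\sigma=\min_{\mathbf P}\int_{[0,1]^2}\sigma\,d\mathbf P,$$
where $\mathbf P$ runs over the probability measures with uniform marginals. Condition (T1) holds. We show that no differential game, of any dimension, represents $T$ with a H\"older penalty.

We use the theorem of A.A.~Razborov \cite{Raz}: a circuit of binary AND and OR gates which decides whether a bipartite graph on $m+m$ vertices has a perfect matching has size at least $m^{c\log m}$ for large $m$, where $c>0$.

Divide the square into $m^2$ equal cells and identify them with the possible edges. For a graph $G$, let $\sigma_G$ be the distance to the boundary of the cell on each cell which is not an edge of $G$, and let $\sigma_G=0$ elsewhere. If $G$ has a perfect matching, then $T\sigma_G=0$. Otherwise Hall's theorem shows that every $\mathbf P$ gives mass at least $1/m$ to the non-edges. The $1/(8m^2)$-neighborhood of the grid lines has mass at most $1/(2m)$. Hence $T\sigma_G\ge1/(16m^3)$.

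Suppose that (T3)$_d$ holds, and take $\Gamma$ for $\eps=1/(64m^3)$. Then $G$ has a perfect matching if and only if $\Gamma\sigma_G\le2\eps$. At a terminal vertex the statement ``the value is at most $2\eps$'' either does not depend on $G$ or says that one particular edge is present. At other vertices it is the OR or the AND of the same statements for the successors. We obtain a circuit of size polynomial in $m$, a contradiction. It remains to apply part 2 of the theorem.

\medskip
\textit{Third example.}

We show that in part 2 the exponent may have to be small. R.~Raz and P.~McKenzie \cite{RM} proved that, for some $c>0$ and all large $q$, there is a Boolean function of $q$ variables which has a circuit of binary AND and OR gates of polynomial size, but no such circuit of depth less than $q^c$.

For each large $k$ choose a maximal $4^{-k}$-separated subset $X_k$ of the shell $\{x\in\R^n:1\le2^k|x|\le5/4\}$. Its cardinality $q_k$ is of order $2^{kn}$. In the polynomial circuit with $q_k$ variables replace AND by minimum, OR by maximum, and the variables by the labels $(x,0)$, $x\in X_k$. Call the resulting game $\Gamma_k$, and put $T\sigma=\sup_k\Gamma_k\sigma$ for 1-Lipschitz $\sigma$. Since $|\Gamma_k\sigma-\sigma(0)|\le2^{1-k}$, the terms with $2^{1-k}\le\eps$ can be replaced by $\sigma(0)$. So (T3)$_d$ holds for some $d$, and $T$ is represented with a H\"older penalty.

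For $I\subset X_k$ let $\sigma_I=\max\{0,4^{-k}/2-\dist(\cdot,I)\}$. Then $T\sigma_I$ is $4^{-k}/2$ times the value of the Boolean function at $I$. As in the second example, a game approximating $T$ within $4^{-k}/8$ yields a circuit for this function, so its length is at least $q_k^c$. Thus (T3)$_d$ forces $d\ge cn/2$. By Lemma \ref{l_game} below, the exponent of the penalty in any differential game representing $T$ is at most $4/(cn)$.

\section{Approximation of Values by Finite Games}\label{sect_fin}
We first remove intermediate payments from a recursion. Let $X_0,\dots,X_J$ be finite sets, where $J\ge1$ and $X_J=\{x_*\}$. Consider
\begin{equation}\label{rec}
F_0(x)=\sigma(p_x)+c_x,\qquad F_j(x)=\min_i\max_{i'}\bigl[F_{j-1}(x_{ii'})+c_{ii'}\bigr],\quad x\in X_j .
\end{equation}
The points $p_x\in\R^n$ and $x_{ii'}\in X_{j-1}$, the payments $c_x$ and $c_{ii'}$, and the finite index sets may depend on $j$ and $x$, but not on $\sigma$.

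\begin{Lm}\label{l_rec}
Let the sets $X_j$ and the index sets have at most $S$ elements. Let $|p_x|$, the absolute values of the payments, and $|F_J(x_*)-\sigma(0)|$ for $\sigma\in\PS$ be at most $C_0$. Then for $\eps\in(0,1]$ there is a finite game $\Gamma$ with $|\Gamma\sigma-F_J(x_*)|\le\eps$ on $\PS$, with labels in $[-R,R]^{n+1}$ for $R=2C_0+2$, of size at most $CS^3J^3/\eps$ and of length at most $CJ\log(2S)$. Here $C$ depends only on $C_0$.
\end{Lm}
\begin{proof}
Round the payments towards zero to multiples of $\eps/(J+1)$. This changes $F_J$ by at most $\eps$. Take as vertices the triples $(j,x,c)$, where $c$ is the payment accumulated on the way from $x_*$; it has at most $CJ^2/\eps$ possible values. Expand the minima and maxima into balanced binary trees, and give $(0,x,c)$ the label $(p_x,c+c_x)$. The size and the length are as claimed.

Now truncate the last coordinates of the labels to $[-R,R]$. This does not change the projections of the terminal values onto the interval $[\sigma(0)-C_0-2,\sigma(0)+C_0+2]$. The projection commutes with minimum and maximum, and the value of the root was interior to the interval. So that value is unchanged.
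\end{proof}

The recursion in the next proof is a first-order version of the game in \cite{KSe}. The error estimate is a form of the extremal shift of N.N.~Krasovskii and A.I.~Subbotin \cite{KS}.

\begin{Lm}\label{l_game}
If a differential game in $\R^{n_1}$ represents $T$ with an $\alpha$-H\"older penalty, then {\rm(T2)}$_\alpha$ holds and {\rm(T3)}$_d$ holds for every $d>2/\alpha$. The exponent $a$ depends only on $n_1$ and $\alpha$.
\end{Lm}
\begin{proof}
All trajectories issuing from $\iota(D)$ stay in a ball. After a cutoff outside a larger ball, $f$ is bounded by some $M$ and $M$-Lipschitz in $x$. Inf-convolution and truncation give uniformly bounded $C\eps^{1-1/\alpha}$-Lipschitz functions $\Phi_\eps$ within $\eps$ of $\Phi$ on the first ball. Put $\varphi=\Val(\cdot,\cdot;\sigma\circ\pi+\Phi_\eps)$. By V1 and V2, $|\varphi\circ\iota-T\sigma|\le\eps$, and $\varphi$ is $L$-Lipschitz with $L=C\eps^{1-1/\alpha}$. Taking $\eps=\min\{1,|\xi-\xi'|^\alpha\}$ gives (T2)$_\alpha$.

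Let $\iota(\xi)=(t_*,x_*)$. Put $J=\lceil(L/\eps)^2\rceil$, $h=1/J$, $t_j=1-j(1-t_*)/J$, and
$$\varphi_j=\varphi(t_j,\cdot),\qquad H_j(x,p)=\int_{t_j}^{t_{j-1}}H(t,x,p)\,dt .$$
The function $H_j$ is $Mh$-Lipschitz in $p$ and $Mh|p|$-Lipschitz in $x$. Consider the game on $[t_j,t_{j-1}]$ starting from $x$, with the payoff $\langle p,\cdot-x\rangle$. Freezing the phase variable in $f$ changes the payoff by at most $M^2|p|h^2$, and the frozen game has the value $H_j(x,p)$. So dynamic programming and V1 give, for every $x$ and $|p|\le2L$, points $y^\pm$ with $|y^\pm-x|\le Mh$ and
\begin{equation}\label{stab}
\pm\bigl[\varphi_{j-1}(y^\pm)-\langle p,y^\pm-x\rangle+H_j(x,p)-\varphi_j(x)\bigr]\ge-CLh^2 .
\end{equation}
Define
$$\varphi_j^-(x)=\min_{x'}\Bigl[\varphi_j(x')+\frac{L|x-x'|^2}{2\sqrt h}\Bigr],\qquad
\varphi_j^+(x)=\max_{x'}\Bigl[\varphi_j(x')-\frac{L|x-x'|^2}{2\sqrt h}\Bigr].$$
Then $|\varphi_j^\pm-\varphi_j|\le L\sqrt h$, and the extremal points $x^\pm$ satisfy $|x^\pm-x|\le2\sqrt h$. Put $p^\pm=\pm L(x^\pm-x)/\sqrt h$, and take $y^\pm$ from (\ref{stab}) for the pair $(x^\pm,p^\pm)$. For $|y-x|\le Mh$ we have
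$$\mp\frac{L|y-y^\pm|^2}{2\sqrt h}=\mp\frac{L|x-x^\pm|^2}{2\sqrt h}+\langle p^\pm,(y-x)-(y^\pm-x^\pm)\rangle+O(Lh^{3/2}).$$
Using $y^\pm$ as a competitor in the definition of $\varphi_{j-1}^\pm(y)$, we obtain for all such $y$
\begin{equation}\label{shift}
\pm\bigl[\varphi^\pm_{j-1}(y)-\langle p^\pm,y-x\rangle+H_j(x,p^\pm)-\varphi^\pm_j(x)\bigr]\ge-CLh^{3/2}.
\end{equation}

Let $Y=x_*+h^{3/2}\Z^{n_1}$, and let $\Pi$ be an $L\sqrt h$-net in the ball $|p|\le2L$ with at most $Ch^{-n_1/2}$ points. For $x\in Y$ put
$$A_j\psi(x)=\min_{p\in\Pi}\ \max_{y\in Y,\,|y-x|\le Mh}\bigl[\psi(y)-\langle p,y-x\rangle+H_j(x,p)\bigr].$$
Choosing $p\in\Pi$ nearest to $p^-$, we get from (\ref{shift}) that $A_j\varphi^-_{j-1}\le\varphi_j^-+CLh^{3/2}$. For any $p\in\Pi$ there is an admissible $y$ with
$$\langle p^+-p,y-x\rangle\ge Mh|p^+-p|-CLh^{3/2}\ge H_j(x,p^+)-H_j(x,p)-CLh^{3/2}.$$
Hence (\ref{shift}) also gives $A_j\varphi^+_{j-1}\ge\varphi_j^+-CLh^{3/2}$.

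Put $F_0=\varphi_0$ and $F_j=A_jF_{j-1}$. The operators $A_j$ are monotone and commute with constants, so $|F_J(x_*)-\varphi_J(x_*)|\le CL\sqrt h\le C\eps$. This recursion has the form (\ref{rec}), its payments are bounded, and it uses only points of $Y$ within distance $M$ of $x_*$. Since $J\le C\eps^{-2/\alpha}$, Lemma \ref{l_rec} gives the result.
\end{proof}

For $\G_N$ fewer moves suffice. First-order error bounds of this kind are known for separated dynamics; see, for instance, \cite{BW}.

\begin{Lm}\label{l_simple}
If $\G_N$ represents $T$ with an $\alpha$-H\"older penalty, then {\rm(T3)}$_{1/\alpha}$ holds.
\end{Lm}
\begin{proof}
Let $h=1/J$. Consider the game of $J$ rounds in which first $V$ adds $h$ to one coordinate of $z$ and then $U$ adds $h$ to one coordinate of $y$. The terminal labels are $(\pi(y,z),\Phi(y,z))$. With binary choices, it has size at most $CJ^{N+4}$ and length at most $CJ$.

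A trajectory $y(\cdot)$ of $\G_N$ can be rounded without anticipation. Put $\hat y^0=y(0)$. Obtain $\hat y^j$ from $\hat y^{j-1}$ by adding $h$ to the first coordinate in which $y(jh)$ exceeds $\hat y^{j-1}$. By induction, the coordinates of $\hat y^j-y(jh)$ are at most $h$ and have zero sum. Hence $|\hat y^j-y(jh)|_1\le2Nh$. The same applies to $z(\cdot)$.

Either player can treat the rounded increments of the opponent as moves in the finite game. He carries out his own optimal $j$-th move during $[jh,(j+1)h]$ for $1\le j<J$. The terminal positions of the two games then differ by $O(h)$. So their values differ by $O(h^\alpha)$, and we take $J$ of order $\eps^{-1/\alpha}$.
\end{proof}

\section{Construction of the Penalty for a Given Sequence of Finite Games}\label{sect_pen}
We need to store a label in such a way that small continuous errors hardly change it. The device goes back to H.~Whitney's function which is not constant on a connected set of critical points \cite{Wh}. Let $\mathcal C$ be the middle-thirds Cantor set and $\K=\mathcal C^{4(n+1)}$.

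\begin{Lm}\label{l_cantor}
For $R>0$ there is a Lipschitz map $\theta:\R^{4(n+1)}\to[-R,R]^{n+1}$ which maps $\K$ onto $[-R,R]^{n+1}$ and has the following property. If all points of a connected set lie within $|\cdot|_\infty$-distance $\delta$ of $\K$, then the image of this set has diameter at most $C\delta^2$, where $C=C(n,R)$.
\end{Lm}
\begin{proof}
Write the points of $\mathcal C$ as $\sum_{j\ge1}2c_j3^{-j}$ with $c_j\in\{0,1\}$. Enlarge each of the $2^j$ intervals of the $j$-th stage of $\mathcal C$ by $3^{-j-1}$ on both sides. Let $\psi_j:\R\to[0,1]$ equal the corresponding digit $c_j$ on each enlarged interval, be linear between these intervals, and be constant beyond the extreme ones. It is $3^{j+1}$-Lipschitz, so $\psi=\sum16^{-j}\psi_j$ is Lipschitz. On a connected set within distance $\delta$ of $\mathcal C$, each $\psi_j$ with $3^{-j-1}\ge\delta$ is constant. So the oscillation of $\psi$ there is at most $\sum_{3^{-j}<3\delta}9^{-j}\le11\delta^2$.

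The function $\psi(\kappa_1)+2\psi(\kappa_2)+4\psi(\kappa_3)+8\psi(\kappa_4)$ takes values in $[0,1]$, and on $\mathcal C^4$ it produces all expansions in base $16$. Use it, rescaled to $[-R,R]$, for each coordinate of $\theta$.
\end{proof}

The next lemma is the main step. In this section $\G_N$ is played on the interval $[0,5]$.

\begin{Lm}\label{l_main}
Let $m\in\mathbb N$ and $R>0$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\omega(0)=0$. Suppose that for each $k\ge1$ we are given $\rho_k>0$ and a map $\xi\mapsto\Gamma_k(\xi)$ from $D$ to a finite family of disjoint finite games. Let these games have labels in $[-R,R]^{n+1}$, lengths at most $L_k\in\mathbb N$, and total size at most $S_k$. Assume that
\begin{description}
\item[\rm(G1)] $\Gamma_k(\xi)\sigma\le T\sigma(\xi)\le\Gamma_k(\xi')\sigma+\omega(\rho_{k+1})$ for $\sigma\in\PS$ and $\xi,\xi'\in D$ with $|\xi-\xi'|_1\le2\rho_k$;
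\item[\rm(G2)] $64(L_k+1)S_k^{1/m}\rho_k\le2^{-k}$ and $\rho_k\le8^{-k}$.
\end{description}
Then $\G_N$ with $N=l+8m+20n+16$ represents $T$ with a penalty $\Phi=\Psi+\omega(E)$, where $\Psi$ and $E\ge0$ are Lipschitz functions.
\end{Lm}

The plan is as follows. Player $U$ is asked to simulate all the games $\dots,\Gamma_3,\Gamma_2,\Gamma_1$, the finest first, and $\Gamma_k$ at the spatial scale $\rho_k$. Player $V$ supplies his own moves and decides which outcome counts. If $U$ departs from the rules by an amount $\rho_{k+1}$, then $V$ passes to the outcome of $\Gamma_k$, and the penalty must pay for the loss of accuracy. The difficulty is that a terminal penalty does not see past violations. We therefore run two copies of the simulation. Player $V$ stops the copy with the larger violation, which preserves it, and advances the other. This switching rule resembles the index policies for several Markov chains \cite{DTW}.

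\begin{proof}
\textit{Step 1. Regular plays.} We describe one copy as a function of its own clock $s\in[0,5]$. The interval $[2^{-k},2^{1-k}]$ is called \emph{level} $k$. Its first half is divided into $L_k+1$ equal \emph{move rounds}, numbered $0,\dots,L_k$. Its second half is the \emph{copy round}. Each round is divided into 16 equal \emph{units}, and the end of the $j$-th unit is called \emph{moment} $j$ of the round.

The unit of a move round is $\lambda_k=2^{-k}/(32(L_k+1))$, and that of the copy round is $2^{-k}/32$. By (G2), $\lambda_k\ge2\rho_kS_k^{1/m}$. So $\rho_k$ is at most half of any unit of level $k$. Moreover, the vertices $b$ of the games of level $k$ can be given \emph{addresses} $A(b)\in[0,\lambda_k]^m$ at mutual $\ell^1$-distances at least $2\rho_k$. For each terminal vertex $b$ fix $\kappa(b)\in\K$ such that $\theta(\kappa(b))$ is its label.

A \emph{regular play} consists of a point $\xi\in D$, a 1-Lipschitz function $\zeta:[0,5]\to\R$ with $\zeta(0)=0$, and functions $r^0,r^1:[0,5]\to\R^m$, $q:[0,5]\to\R^{4(n+1)}$ which obey the following rules.
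\begin{itemize}
\item[R1.] For a round with unit $\lambda$ put $Z_0=20\lambda\Z$ and $Z_1=10\lambda+Z_0$. The \emph{bit} of the round is $0$ if $\dist(\zeta,Z_0)\le5\lambda$ at moment 12, and $1$ otherwise.
\item[R2.] At level $k$ there is a sequence of vertices $b_0,\dots,b_{L_k}$, where $b_0$ is the root of $\Gamma_k(\xi)$. If $b_{j-1}$ is terminal, then $b_j=b_{j-1}$. If it belongs to $U$, then $b_j$ is either successor. If it belongs to $V$, then $b_j$ is the successor whose number is the bit of move round $j$.
\item[R3.] The functions $r^0,r^1$ vanish at $s=0$ and at the start of every level. Between moments 12 and 13 of move round $j$, the function $r^{j\bmod2}$ moves linearly to $A(b_j)$. Between moments 15 and 16 of the copy round both return linearly to zero. At all other times they are constant.
\item[R4.] We have $q(0)=0$ and $q(s)=\min\{s,1\}\kappa(s)$ for $s>0$. If the copy round of level $k$ has bit $1$, then between its moments 12 and 13 the point $\kappa(s)$ moves linearly to $\kappa(b_{L_k})$. At all other times it keeps the result of the last such motion. If there has been none, it equals a point $\kappa_0\in\K$ chosen for the play.
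\end{itemize}
The levels accumulate only at $s=0$, so the last motion in R4 is well defined. Every coordinate of $r^0,r^1$ is 1-Lipschitz in $s$, and every coordinate of $q$ is 65-Lipschitz. Let $\mathcal W$ be the set of all points
$$(\xi,s,\zeta(s),r^0(s),r^1(s),q(s))$$
of all regular plays. It does not depend on $\sigma$.

\medskip
\textit{Step 2. The penalty.} Put $\mu=2m+5n+4$ and $\Lambda=\mu\max\{65,R\}$, so that $N=l+4\mu$. Write
$$y=(y^0,y^{1+},y^{1-},y^{2+},y^{2-})\in\R^l\times(\R^\mu)^4,\qquad z=(z^{1+},z^{1-},z^{2+},z^{2-}).$$
For the copy $i\in\{1,2\}$ define the linear functions
$$s_i=z^{i+}+z^{i-},\qquad\zeta_i=z^{i+}-z^{i-},\qquad w_i=(r^0_i,r^1_i,q_i,\chi_i)=\Lambda(y^{i+}-y^{i-}),$$
where $\chi_i\in\R^n$. Let $\tau_i$ be the sum of all coordinates of $y^{i+}$ and $y^{i-}$. Put $X_i=(y^0,s_i,\zeta_i,r_i^0,r_i^1,q_i)$, and let $e_i$ be the $\ell^1$-distance from $X_i$ to $\mathcal W$. Set
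$$\hat e_i=e_i+\Lambda(s_{3-i}-\tau_{3-i}),\qquad E=2\max\{\hat e_1,\hat e_2,0\}.$$
Finally, put $\pi=\chi_1+\chi_2$, $(x_i,c_i)=\theta(q_i)$, and
$$\Psi=\min_{i=1,2}\bigl[c_i+|\pi-x_i|+K\max\{2-s_i,0\}\bigr]+KE,\qquad\Phi=\Psi+\omega(E).$$
The constant $K$ will be chosen independently of $\sigma$ and $\xi$. The functions $E$ and $\Psi$ are Lipschitz. Now fix $\sigma\in\PS$ and $\xi\in D$, and start the game from $y=(\xi,0)$, $z=0$.

\medskip
\textit{Step 3. The value is at most $T\sigma(\xi)$.} For any control of $V$ we have $\dot s_1+\dot s_2=1$ and $|\dot\zeta_i|\le\dot s_i$. So $\zeta_i$ is a 1-Lipschitz function of $s_i$. In each copy let $U$ follow the regular play for $\xi$ and $\zeta_i$ in which he always chooses a successor of least value. By (G1), the label $(x,c)$ of each vertex $b_{L_k}$ then satisfies
\begin{equation}\label{good}
\sigma(x)+c\le T\sigma(\xi).
\end{equation}
Some label of $\Gamma_1(\xi)$ satisfies (\ref{good}), and $U$ takes $\kappa_0$ to be its code. The vertices of a level depend only on the bits already read at that level. Hence the play up to any clock value is determined by $\zeta_i$ up to that value.

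At time $4$ one of the clocks, say $s_{i_0}$, is at least $2$. From then on $q_{i_0}$ is constant, and $(x,c)=\theta(q_{i_0})$ satisfies (\ref{good}). For both $i$ let $\chi_i(t)=0$ for $t\le4$ and $\chi_i(t)=(s_i(t)-s_i(4))x$ for $t\ge4$. Then $\pi=x$ at time $5$.

This motion is produced by
$$y^0=\xi,\qquad y^{i\pm}=\frac{s_i}{2\mu}(1,\dots,1)\pm\frac{w_i}{2\Lambda}.$$
Each coordinate of $w_i$ moves with speed at most $(\Lambda/\mu)\dot s_i$, so $\dot y\in\Delta_N$. We have thus defined a nonanticipative strategy. Along it $e_i=0$ and $\tau_i=s_i$, whence $E=0$. The payoff is at most $\sigma(x)+c\le T\sigma(\xi)$.

\medskip
\textit{Step 4. The strategy of $V$.} Fix $\delta>0$ with $5/\delta\in\mathbb N$. At each multiple of $\delta$ player $V$ selects a copy $i$ with the least $\hat e_i$. During the next interval of length $\delta$ he uses only $z^{i+}$ and $z^{i-}$. Thus $\dot s_i=1$, and he can choose any $\dot\zeta_i\in[-1,1]$.

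Let $U$ use an arbitrary control. While the copy $i$ is not selected, $s_i$ and $\zeta_i$ are constant and $\dot s_{3-i}=1$. Therefore
$$|\dot e_i|\le|\dot y^0|_1+\Lambda\dot\tau_i\le\Lambda(1-\dot\tau_{3-i})=\Lambda(\dot s_{3-i}-\dot\tau_{3-i}),$$
so that $\hat e_i$ does not decrease. It follows that $E$ is nondecreasing along the multiples of $\delta$. Put $M(t)=\delta+\max_{[0,t]}E$ and $M=M(5)$. Since $E$ is Lipschitz,
\begin{equation}\label{ratchet}
E(5)\le M\le E(5)+C\delta .
\end{equation}
The coordinates of $y^0$ do not decrease, so $s_1+s_2-\tau_1-\tau_2=|y^0-\xi|_1$. Hence $\hat e_1+\hat e_2=e_1+e_2+\Lambda|y^0-\xi|_1$, and for both copies and all $t$
\begin{equation}\label{close}
e_i(t)+|y^0(t)-\xi|_1\le E(t)<M(t).
\end{equation}

It remains to prescribe $\zeta_i$. This is done in the same way for both copies, and we drop the index $i$. To \emph{signal} $\beta\in\{0,1\}$ in a round, $V$ moves $\zeta$ at unit speed relative to the clock to a nearest point of $Z_\beta$ and then keeps it there. Thus $\zeta\in Z_\beta$ between moments 10 and 16.

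Choose $k_0\ge1$ with $\rho_{k_0+1}\le\delta$. Outside the levels $1,\dots,k_0$ player $V$ keeps $\zeta$ constant. For $1\le k\le k_0$ let $t_k$ be the first time at which $s=2^{-k}$, and put $t_0=5$. Within level $k$, let $\vartheta_j$ be the first time at which the clock reaches moment 14 of move round $j$. Let $\vartheta_{L_k+1}$ be the same time for the copy round. The signals at level $k$ are as follows.
\begin{itemize}
\item Let $j<L_k$, and suppose that $|r^{j\bmod2}(\vartheta_j)-A(b)|_1<\rho_k$ for a vertex $b$ of level $k$ which belongs to $V$. Such a vertex is unique. In move round $j+1$ he signals the number of a successor of $b$ of greatest value. In all other move rounds he signals $0$.
\item In the copy round he signals $1$ if $M(t_k)\ge\rho_{k+1}$, and $0$ otherwise.
\end{itemize}
There are finitely many decisions, each based on the past. So the strategy is well defined and nonanticipative. We shall prove that for each copy, with $(x,c)=\theta(q(5))$,
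\begin{equation}\label{goal}
T\sigma(\xi)\le\sigma(x)+c+K\max\{2-s(5),0\}+KM+\omega(M).
\end{equation}

By (G1) with $k=1$, we have $T\sigma(\xi)\le\sigma(x)+c+C_1$, where $C_1=2R(\sqrt n+1)+\omega(\rho_2)$. Take $K\ge C_1/\rho_1$. Then (\ref{goal}) holds if $s(5)\le1$ or $M\ge\rho_1$. From now on assume that $s(5)>1$ and $M<\rho_1$.

Let $k_*$ be the least $k$ for which $V$ signals $1$ in the copy round of level $k$. It exists, because he does so at level $k_0$. We have
\begin{equation}\label{paid}
M\ge\rho_{k_*+1}.
\end{equation}
For $1\le k\le k_*$ we have $M(t_{k-1})<\rho_k$. Indeed, for $k=1$ this was assumed, and for $k\ge2$ it holds because the signal in the copy round of level $k-1$ is $0$. By (\ref{close}), for every $t\in[t_k,t_{k-1}]$ there is a point $X'$ of a regular play such that
\begin{equation}\label{witness}
|X(t)-X'|_1+|y^0(t)-\xi|_1<\delta_k:=\min\{M,\rho_k\}.
\end{equation}
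We call $X'$, together with its play, a \emph{witness} at time $t$, and mark its data with primes. Witnesses at different times may come from different plays. They have the following property.

\smallskip
$(*)$ If the clock $s'$ lies between moments 12 and 15 of a round of level $k$, then the bit of this round in the witness play is the bit $\beta$ signaled by $V$.
\smallskip

Indeed, let $\lambda$ be the unit of the round. The actual clock lies between moments 11 and 16, so $\zeta(t)\in Z_\beta$. At moment 12 the function $\zeta'$ is then within $\rho_k+3\lambda<5\lambda$ of $Z_\beta$.

\medskip
\textit{Step 5. Level $k_*$ is played correctly.} In this step $k=k_*$ and $L=L_k$. We construct vertices $b_0,\dots,b_L$ of level $k$ with
\begin{equation}\label{addr}
|r^{j\bmod2}(\vartheta_j)-A(b_j)|_1<\rho_k .
\end{equation}
The clock of a witness at $\vartheta_0$ lies between moments 13 and 15 of move round $0$. So (\ref{addr}) holds for the root $b_0$ of $\Gamma_k(\xi')$, where $\xi'$ is the parameter of this witness. By (\ref{witness}), $|\xi'-\xi|_1\le2\rho_k$.

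Suppose that (\ref{addr}) holds for some $j\le L$. For $t\in[\vartheta_j,\vartheta_{j+1}]$ the clock of a witness lies between moment 13 of move round $j$ and moment 15 of the next round. By R3, its component $r^{j\bmod2}$ is the address of its $j$-th vertex. So the continuous path $r^{j\bmod2}(t)$ stays in the union of the open $\ell^1$-balls of radius $\rho_k$ around the addresses. These balls are disjoint, so it stays in the ball around $A(b_j)$. In particular, the $j$-th vertex of a witness at $\vartheta_{j+1}$ is $b_j$.

If $j<L$, let $b_{j+1}$ be the next vertex of that witness. Then (\ref{addr}) holds for $j+1$, and $b_{j+1}$ follows $b_j$ according to R2. If $b_j$ belongs to $V$, then by $(*)$ the vertex $b_{j+1}$ is a successor of greatest value. So in all cases the value of $b_{j+1}$ is at least that of $b_j$.

The vertex $b_L$ is terminal. Let $(\bar x,\bar c)$ be its label. By (G1) and (\ref{paid}),
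\begin{equation}\label{label}
T\sigma(\xi)\le\Gamma_k(\xi')\sigma+\omega(\rho_{k+1})\le\sigma(\bar x)+\bar c+\omega(M).
\end{equation}
By the case $j=L$ above, together with $(*)$ and R4, a witness at $\vartheta_{L+1}$ has $\kappa'=\kappa(b_L)$.

\medskip
\textit{Step 6. The label is preserved.} Put $\hat\kappa(t)=q(t)/\min\{s(t),1\}$. Let $I_{k_*}=[\vartheta_{L+1},t_{k_*-1}]$ and $I_k=[t_k,t_{k-1}]$ for $1\le k<k_*$.

For $t\in I_k$ every witness has $\kappa'\in\K$. Otherwise its clock would lie between moments 12 and 13 of a copy round with bit $1$. Such intervals at levels other than $k$ are farther than $\rho_k$ from $s(t)$. At level $k<k_*$ this is excluded by $(*)$, and at level $k=k_*$ the clock $s'$ is already past moment 13.

Since $\min\{s(t),1\}\ge2^{-k}$ and $|\kappa'|_\infty\le1$, inequality (\ref{witness}) gives
$$|\hat\kappa(t)-\kappa'|_\infty\le2^k\bigl(|q(t)-q'|_\infty+|s(t)-s'|\bigr)\le2^k\delta_k .$$
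Apply Lemma \ref{l_cantor} to each connected set $\hat\kappa(I_k)$. For $k=k_*$ add to this set the segment from $\kappa(b_L)$ to $\hat\kappa(\vartheta_{L+1})$. As $\hat\kappa(5)=q(5)$, we get
$$|(x,c)-(\bar x,\bar c)|\le C\sum_{k\le k_*}4^k\delta_k^2\le CM\sum_{k\ge1}4^k\rho_k\le CM,$$
where $C=C(n,R)$. Together with (\ref{label}), this proves (\ref{goal}) for $K\ge\max\{2C,C_1/\rho_1\}$.

Finally, $\sigma(\pi)+|\pi-x_i|\ge\sigma(x_i)$. So (\ref{goal}), applied to both copies, shows that the payoff is at least
$$T\sigma(\xi)-K\bigl(M-E(5)\bigr)-\bigl(\omega(M)-\omega(E(5))\bigr).$$
The quantity $E(5)$ is bounded and $\omega$ is continuous. By (\ref{ratchet}), this lower bound tends to $T\sigma(\xi)$ as $\delta\to0$, uniformly in the control of $U$. With Step 3, the value equals $T\sigma(\xi)$.
\end{proof}

\section{Representation of a Given Operator}\label{sect_proof}
We can now prove the results of Section \ref{sect_main}.

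\begin{proof}[Proof of the Main Theorem] \textit{Necessity.}

The trajectories issuing from $\iota(D)$ end in a bounded set, and $\pi$ maps this set into a ball. So (T1) follows from V1. Necessity in part 2 is Lemma \ref{l_game}. Necessity in part 3 follows from Lemmas \ref{l_game} and \ref{l_simple}.
\end{proof}

\begin{proof}[Proof of the Main Theorem] \textit{Sufficiency.}

The dynamics of $\G_N$ is invariant under dilations of $(t,y,z)$. So it suffices to represent the operator $\sigma\mapsto T\sigma(\cdot/5)$ on $5D$ by $\G_N$ played on $[0,5]$. This operator inherits the conditions satisfied by $T$, and we denote it by $T$ again. We check the hypotheses of Lemma \ref{l_main}.

\textit{Part 1.} We use the finite min-max approximation of \cite[Proposition 4.4]{AGH}. Let $B$ be the ball in (T1), and let $X$ be a finite $\eps$-net in $B$. By the Arzel\`a--Ascoli theorem there are $\sigma_1,\dots,\sigma_J\in\PS$ such that, for every $\sigma\in\PS$, some difference $\sigma-\sigma_j$ has oscillation at most $\eps$ on $B$. By (T1),
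$$\min_B(\sigma-\sigma_j)\le T\sigma(\xi)-T\sigma_j(\xi)\le\max_B(\sigma-\sigma_j)\qquad\forall j\quad\forall\xi .$$
It follows that the functions $T\sigma$ are equicontinuous, and that
$$\Bigl|T\sigma(\xi)-\min_j\max_{x\in X}\bigl[\sigma(x)+T\sigma_j(\xi)-\sigma_j(x)\bigr]\Bigr|\le2\eps .$$
Comparing $\sigma_j$ with one fixed element of $\PS$ in (T1), we see that the labels of this finite game are bounded independently of $\eps$ and $\xi$.

Use these games at the points of a fine finite net in $D$, and lower the last coordinates of the labels by the error bound. We obtain finite families of games with $\Gamma_k(\xi)\sigma\le T\sigma(\xi)\le\Gamma_k(\xi)\sigma+2^{-k}$. Choose a strictly decreasing sequence $\rho_k$ so small that (G2) holds with $m=1$ and $|T\sigma(\xi)-T\sigma(\xi')|\le2^{-k}$ for $|\xi-\xi'|_1\le2\rho_k$. Take a continuous nondecreasing $\omega$ with $\omega(0)=0$ and $\omega(\rho_{k+1})=2^{1-k}$. Then (G1) holds, and Lemma \ref{l_main} applies with $N=N_0$.

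\textit{Parts 2 and 3.} Assume (T2)$_\gamma$ and (T3)$_d$ with the size exponent $a$. Let $m\in\mathbb N$ and $\alpha$ satisfy
\begin{equation}\label{exponents}
0<\alpha\le\gamma,\qquad\beta:=1-\alpha\Bigl(d+\frac{a+l/\gamma}{m}\Bigr)>0 .
\end{equation}
Put $\nu=\max\{3,1/\beta\}$, $\rho_k=c\,2^{-\nu k}$ with $c\in(0,1]$, and $\eps_k=\rho_k^\alpha$. Choose an $\eps_k^{1/\gamma}$-net in $D$ with at most $C\eps_k^{-l/\gamma}$ points. For $\xi\in D$ take the game given by (T3)$_d$ for the accuracy $\eps_k$ at a nearest point of the net. It approximates $T\sigma(\xi)$ within $C\eps_k$. Lower the last coordinates of its labels by this amount and call it $\Gamma_k(\xi)$.

Since $\rho_k^\gamma\le\eps_k=2^{\nu\alpha}\rho_{k+1}^\alpha$, condition (G1) holds with $\omega(r)=Cr^\alpha$. Further, $L_k\le C\eps_k^{-d}$ and $S_k\le C\eps_k^{-a-l/\gamma}$. Hence
$$(L_k+1)S_k^{1/m}\rho_k\le C\rho_k^\beta\le Cc^\beta2^{-k},$$
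where $C$ does not depend on $c$. So (G2) holds for small $c$. By Lemma \ref{l_main}, the game $\G_N$ with $N=l+8m+20n+16$ represents $T$ with an $\alpha$-H\"older penalty.

For part 2 take $m=1$ and $\alpha$ so small that (\ref{exponents}) holds. For part 3 take $\gamma=\alpha$. As $\alpha d<1$, condition (\ref{exponents}) holds for large $m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c_det}]
The given game represents $T$ with the zero penalty. By Lemma \ref{l_game}, conditions (T2)$_1$ and (T3)$_d$ hold for every $d>2$, with $a=a(n)$. Here $l=n+1$. If $\alpha<1/2$, then (\ref{exponents}) holds for some $d>2$ and some $m=m(n,\alpha)$. For $m=1$ it holds with some $\alpha=\alpha(n)$, and then $N=21n+25$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c_visc}]
Combine the first example of Section \ref{sect_ex} with part 3 of the theorem. For $H\in C^\infty$ take $\alpha=1$ and any $d<1$.
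\end{proof}

\begin{proof}[Proof of Corollary \ref{c_exp}]
Condition (T2)$_1$ implies (T2)$_\alpha$ for all $\alpha\le1$. By part 3 of the theorem, the inequality $\alpha d_*\le1$ is necessary for a representation with an $\alpha$-H\"older penalty, and $\alpha d_*<1$ is sufficient.
\end{proof}

\end{document}
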